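# The price of feasible contact tracing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pilot sampling tests a few contacts of an infected person, and tests the rest only if one of them is positive. It is easy to run and performs well on COVID-19 data. We ask how much it can lose against the best fully sequential policy, and we find the worst case over all distributions of infectivity. Suppose first that index cases look alike and have equally many contacts. If a policy misses $u$ infections per index case, pilot sampling finds as many infections with at most $1+u$ times the tests. The factor is exact, and no procedure that tests each list in two rounds has a better one. Hence any policy that contains a branching outbreak can be replaced by pilot sampling at less than twice the cost. For arbitrary lists, we find the exact trade-off between extra tests and extra misses. For example, if any policy finds 90% of infections, pilot sampling finds 80% with at most 14% more tests.

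## 1 Introduction

People differ greatly in how readily they pass on an infection. A test on one contact therefore says something about everyone else on the same list, and a tracer with few tests can use that information. Using all of it is difficult, because the tracer must wait for each result, update a posterior and decide whether to return.

Venkateswaran, Das and McCormick (2023) recommend a much simpler procedure, *pilot sampling*. The tracer tests $K$ contacts, finishes the list if any is positive, and drops the list otherwise. On three datasets from India and Pakistan, this reaches 80% of infections with no more tests than Thompson sampling. That comparison leaves open how many tests the *best* policy would save, and whether the next epidemic could be much less favorable.

We show that the answer depends on the number of infections left undetected. Each overlooked infection has a small chance of landing in the pilot and triggering a full list of tests. The length of the list cancels from this product, leaving about $K$ wasted tests per overlooked infection. Meanwhile, a competitor must spend at least $K$ tests per list to find as many infections as the pilot rule. This suggests a ratio of $1+u$, where $u$ is the number of missed infections per index case. We prove that this is the exact worst case.

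Section 2 describes earlier work. Section 3 states the bounds, Section 4 applies them to a spreading outbreak, and Section 5 discusses their limits. The proofs are in the Supplemental Materials.

## 2 Pilot sampling as lot inspection

In bandit language, an index case is an arm, its per-contact infectivity (PCI) is the mean reward, and its number of contacts is the lifetime. The same model is much older in quality control, where a list is a lot and an infection is a defective item. There, pilot sampling is the rectifying inspection plan of Dodge and Romig (1959) with acceptance number zero. Our results therefore also compare that plan with optimal sequential inspection.

### 2.1 Related literature

Chakrabarti et al. (2008) introduced mortal bandits. They analyze the long-run reward of a test-then-commit rule with a threshold tuned to the prior, and their guarantee requires long lifetimes. Venkateswaran et al. (2023, Theorem 3.6) bound the Bayesian regret of the one-positive rule by $O(\min\{N,T\})$, for $N$ arms and $T$ tests. Every policy satisfies a bound of that order when lifetimes have finite mean, so it does not explain the rule's success.

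In lot inspection, Chernoff and Ray (1965) study the Bayes sequential plan, and Hald (1978) surveys large-lot expansions for sampling plans. The closest guarantees that hold uniformly over priors concern policies that never return to an arm. Farias and Madan (2008) obtain a factor of 8, and Guha and Munagala (2013) improve it to $2+\epsilon$. These policies are computed from the prior and may reconsider after every test. We use the standard reduction to single arms found in both papers, which goes back to Whittle (1988).

Other work addresses different testing problems. Meister and Kleinberg (2021) derive optimal index policies for the order in which contacts are traced. Tsirtsis et al. (2021) design pooled tests for overdispersed contact lists. Lock et al. (2026) prove a factor-two bound between dynamic and static pooling when the aim is to clear healthy people.

We know of no earlier sharp, distribution-free comparison of pilot sampling with the sequential optimum. We give such a comparison, a matching lower bound for all two-round procedures, and its consequence for containment.

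## 3 Methodology

### 3.1 Problem setup and notation

There are $N$ lists. List $i$ has a known lifetime $L_i\ge1$ and an unknown PCI $\mu_i\in[0,1]$ with distribution $\Gamma_i$. We always assume (A1) and (A2), and use (A3) only where stated.

- **(A1)** The $\mu_i$ are independent.
- **(A2)** Given the PCIs, test results are independent, and those on list $i$ are $\mathrm{Bern}(\mu_i)$.
- **(A3)** All lists have the same lifetime $L$ and the same prior $\Gamma$.

The priors are arbitrary. In particular, PCI may depend on the lifetime or on any observed covariate.

A *policy* $\pi$ chooses tests one at a time and decides when to stop. It may know the priors, randomize and revisit lists. On list $i$, let $C_i(\pi)$ be the expected number of tests and $F_i(\pi)$ the expected number of infections found. The expected number missed is
$$U_i(\pi)=L_i\,\mathbb E\mu_i-F_i(\pi).$$
We write $C,F,U$ for the sums over lists.

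An *$r$-round policy* tests each list in at most $r$ batches. The size of a batch may depend on everything seen before it starts. Two-round policies thus include every test-then-commit rule, with any threshold.

### 3.2 A lower bound for two-round policies

**Theorem 3.1 (Lower bound).** *Let $0<u<R$ and $\eta>0$. There are $L$ and $\Gamma$ with $L\,\mathbb E\mu=R$ such that the following holds under (A3), for every $N$. Some three-round policy $\pi$ has $U(\pi)=Nu$, and every two-round policy $\sigma$ with $F(\sigma)\ge F(\pi)$ satisfies*
$$C(\sigma)\ge(1+u-\eta)\,C(\pi).$$

**Understanding Theorem 3.1.** One might hope to avoid wasted follow-up by requiring two positives. We defeat this by spreading the infectious cases over many scales of PCI. A single positive detects all these scales at once, whereas a second positive is efficient only near the scale $1/K$. A two-round policy must then act on single positives and pay for the false leads. A third round lets the tracer screen those leads cheaply.

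### 3.3 Pilot sampling

We allow a real pilot size $\kappa_i\in[0,L_i]$, implemented by random rounding.

> **Algorithm 1 (Pilot sampling).** For each list $i$:
> 1. Draw $K_i\in\{\lfloor\kappa_i\rfloor,\lceil\kappa_i\rceil\}$ independently, with mean $\kappa_i$.
> 2. Test $K_i$ contacts.
> 3. If at least one is positive, test all remaining contacts.

**Theorem 3.2 (Price of pilot sampling).** *For every policy $\pi$ there are pilot sizes such that, on every list,*
$$F_i(\mathrm{Pilot})=F_i(\pi),\qquad C_i(\mathrm{Pilot})\le\bigl(1+U_i(\pi)\bigr)\,C_i(\pi).$$
*Under (A3), one common size gives $F(\mathrm{Pilot})=F(\pi)$ and*
$$C(\mathrm{Pilot})\le(1+u)\,C(\pi),\qquad u=U(\pi)/N.$$

**Understanding Theorem 3.2.** Together, the two theorems say that the price of using two rounds is exactly $1+u$, and that the one-positive rule attains it. Suppose that (A3) holds, each case infects one contact on average, and we want 80% of infections. Then pilot sampling uses at most 20% more tests than the optimum, whatever the shape of $\Gamma$ and however long the lists are.

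The proof also gives a bound that can be estimated from the tracer's own records.

**Corollary 3.3 (An observable bound).** *Run pilot sampling with sizes $\min\{K,L_i\}$ for an integer $K\ge1$. Let $S$ count the second-round tests on lists whose pilot had exactly one positive. Let $F(\pi)\ge F(\mathrm{Pilot})$, and suppose that either*

1. *$\pi$ also tests at least $\min\{K,L_i\}$ contacts on every list, or*
2. *(A3) holds and $\Gamma((0,1))>0$.*

*Then $C(\mathrm{Pilot})-C(\pi)\le\mathbb E S$.*

Estimating what was missed from singletons is an idea of Good (1953); see Zaslavsky (1988) for distribution-free estimation in lot inspection. Here the singletons bound what a better policy could save.

### 3.4 Choosing pilot sizes by lifetime

When lifetimes are heavy-tailed, $U_i$ can be large on the longest lists. It cannot be replaced by the population average: adding lists without infections to the instance in Theorem 3.1 lowers that average and preserves the lower bound. A common pilot size is also inadequate.

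**Example 3.4.** Let every PCI be 1 with probability $p$ and 0 otherwise. Put half of all contacts on lists of length 1 and half on lists of length $L$. Pilots of size 1 on the long lists alone find half of the infections, and test at most a fraction $(p+1/L)/2$ of contacts. A common size $\kappa\le1$ finds a fraction $\kappa$ of infections and tests at least a fraction $\kappa/2$ of contacts. This is arbitrarily worse when $p$ and $1/L$ are small. ∎

With sizes chosen by list, a small allowance for extra misses removes all dependence on the lifetimes. Let $W$ be the Lambert function, defined by $W(z)e^{W(z)}=z$.

**Theorem 3.5 (Exact trade-off for arbitrary lifetimes).** *Let $\pi$ be any policy with totals $C,F,U$, where $F,U>0$. For $0<\epsilon\le W(F/U)$, put*
$$x=\min\Bigl\{1+\epsilon,\ \log\frac{F}{\epsilon U}\Bigr\},\qquad c=1+\Bigl(\frac x\epsilon-1\Bigr)e^{-x}.$$
*Then there are pilot sizes with*
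$$U(\mathrm{Pilot})\le(1+\epsilon)U,\qquad C(\mathrm{Pilot})\le c\,C.$$
*For every value of $F/U$ and every such $\epsilon$, the constant $c$ is the smallest possible, even under (A3).*

**Understanding Theorem 3.5.** The expression for $c$ is largest at $x=1+\epsilon$ and equals 1 at $\epsilon=W(F/U)$. This gives two simple consequences.

- For every $\epsilon>0$, a factor $1+e^{-1-\epsilon}/\epsilon$ in tests suffices to miss at most $1+\epsilon$ times as many infections.
- If some policy finds a share $q$ of infections, then pilot sampling with the same expected budget finds a share of at least
$$q-(1-q)\,W\!\Bigl(\frac q{1-q}\Bigr).$$

| Share found by $\pi$ | Pilot share with the same budget | Test ratio for the pilot to find 80% |
|---|---|---|
| 80% | at least 55.9% | no uniform bound |
| 85% | at least 64.0% | at most 1.80 |
| 90% | at least 73.2% | at most 1.14 |
| 95% | at least 84.1% | at most 1 |

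### 3.5 Summary of theoretical results

Matching a policy exactly costs a factor $1+U_i$ on each list, and no two-round procedure has a better guarantee. Matching it approximately costs the factor in Theorem 3.5, whatever the lifetimes and priors. Neither statement is asymptotic.

The bounds concern expected tests, but a hard budget changes little. The number $Y$ of tests used by pilot sampling is a sum of independent terms in $[0,L_{\max}]$. If $\mathbb EY\le T$, then $\operatorname{Var}Y\le L_{\max}T$. Stopping at $T$ tests therefore loses at most $\mathbb E(Y-T)_+\le\frac12\sqrt{L_{\max}T}$ infections in expectation.

## 4 Results on outbreak containment

Now let the infection spread in generations, starting from $N$ index cases. Each index case draws $(L,\mu)$ independently from a fixed joint distribution with $\mathbb EL<\infty$. The tracer observes the lifetimes and may use the whole past, but closes each generation's lists before the next generation appears.

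Every missed infection is diagnosed late, after exposing its own contacts, and becomes an index case in the next generation. A detected infection is isolated. Isolation fails independently with probability $p\in[0,1)$, in which case that person also becomes an index case.

A policy *contains* the outbreak if the expected total number $Z$ of index cases is finite. Its effective reproduction number is then $\rho=1-N/Z<1$.

**Theorem 4.1 (Containment).** *Let a policy contain the outbreak with effective reproduction number $\rho$.*

*(a) If $L$ is constant, pilot sampling with one fixed size gives the same expected number of infections with at most $1+\rho<2$ times the expected total tests. For $p=0$ and each $\rho\in(0,1)$, no smaller factor can be guaranteed by two-round policies.*

*(b) For any distribution of $(L,\mu)$ and any $\epsilon>0$, there are sizes $\kappa(L)$ that give reproduction number at most $(1+\epsilon)\rho$. They use at most $1+e^{-1-\epsilon}/\epsilon$ times the tests per index case.*

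Take $\epsilon=W(1/e)\approx0.278$ in (b). If any policy achieves $\rho\le0.78$, then pilot sampling contains the outbreak with at most twice the tests per case, for any degree distribution with finite mean.

## 5 Discussion

The good performance of pilot sampling does not depend on a favorable shape of the PCI distribution. The rule is nearly optimal whenever few infections per list are left undetected.

Three limits remain. First, the pilot sizes must be tuned to the target or the budget. Under (A3) this means adjusting one monotone parameter, but we have not counted the cost of learning it. Second, we treat contacts on a list as exchangeable, although household members may be at higher risk than others. Third, Theorem 3.5 is sharp for the one-positive rule. We have not determined how much higher thresholds can improve its constant.

# Supplemental Materials

## S1 Technical details of pilot sampling

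### S1.1 Some useful results

Consider one list with results $X_1,\dots,X_L$. A *rule* is a randomized stopping time $\tau\in\{0,\dots,L\}$, that is, a mixture of the finitely many deterministic stopping times. Given $\mu$, the event $\{\tau\ge j\}$ is independent of $X_j$. Hence
$$C(\tau)=\mathbb E\tau,\qquad F(\tau)=\mathbb E[\mu\tau],\qquad U(\tau)=\mathbb E[\mu(L-\tau)].$$

**Lemma S1.** *A policy induces on each list a rule with the same $C_i,F_i,U_i$. A two-round policy induces a mixture of deterministic two-round rules.*

**Proof.** Condition on the policy's random bits and on the full result sequences of all other lists. These are independent of list $i$. The number of tests on list $i$ is now a deterministic stopping time of its own results. For a two-round policy, the first batch size is now fixed, and the second is a function of the first batch's results. ∎

Under (A3), mixing the $N$ induced rules equally gives a single rule with values $C/N$, $F/N$ and $U/N$. We call it the *average rule*.

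Let $n_\kappa(\mu)$ be the expected number of tests made by a pilot of size $\kappa$, given $\mu$. For an integer $k$,
$$n_k(\mu)=L-(L-k)(1-\mu)^k,$$
and $n_\kappa$ interpolates linearly between integers. The subtracted term is a product of two nonnegative, nonincreasing, convex sequences in $k$. So $n_\kappa(\mu)$ is continuous, nondecreasing and concave in $\kappa$, with $n_0=0$ and $n_L=L$. Write $C_\kappa,F_\kappa,U_\kappa$ for this pilot's three values.

**Lemma S2.** *For every rule $\tau$ there are a number $\kappa_0\in[0,L]$ and a function $n$ on $[0,1]$ such that*
$$\mathbb E\,n(\mu)\le C(\tau),\qquad \mathbb E[\mu\,n(\mu)]=F(\tau),\qquad \kappa_0\le n(\mu)\le n_{\kappa_0}(\mu).$$
*In particular, $\kappa_0\le C(\tau)$ and $F_{\kappa_0}\ge F(\tau)$.*

**Proof.** Call a deterministic rule *regular* if, for some integer $k$, it always makes the first $k$ tests and stops if all are negative. We first show that, for every real $\lambda$, some regular rule maximizes $F-\lambda C$.

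Let $m(j,s)$ be the posterior mean after $s$ positives in $j$ tests. If $\Gamma((0,1))>0$, then
$$m(j,s)=\frac{z_{s+1}}{z_s+z_{s+1}},\qquad z_s=\mathbb E[\mu^s(1-\mu)^{j+1-s}]>0.$$
Cauchy–Schwarz gives $z_{s+1}^2\le z_sz_{s+2}$, so $m(j,s)$ is nondecreasing in $s$. If $\Gamma$ is carried by $\{0,1\}$, take $m(j,s)=\mathbf 1\{s>0\}$ for $j\ge1$. This is also nondecreasing, and is correct at all reachable states.

The optimal value satisfies $V(L,\cdot)=0$ and $V=\max\{0,Q\}$, where
$$Q(j,s)=m(j,s)-\lambda+m(j,s)V(j+1,s+1)+(1-m(j,s))V(j+1,s).$$
If $V(j+1,\cdot)$ is nondecreasing, then
$$Q(j,s)\le m(j,s)-\lambda+V(j+1,s+1)\le Q(j,s+1).$$
By backward induction, $Q$ is nondecreasing in $s$. Take the optimal rule that continues exactly when $Q>0$, and let $k$ be its stopping time on the all-negative sequence. For $j<k$ we have $Q(j,s)\ge Q(j,0)>0$, so this rule is regular.

The attainable pairs $(C,F)$ form a convex polygon, possibly a segment. Each vertex of its upper boundary is the unique maximizer of $F-\lambda C$ for some $\lambda$, and is therefore attained by a regular rule. Thus some mixture of regular rules has cost $C(\tau)$ and finds at least $F(\tau)$. Mix it with the rule that tests nobody, which is regular with $k=0$, so that it finds exactly $F(\tau)$.

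Let $n(\mu)$ be this mixture's conditional expected cost, and let $\kappa_0$ be the mean of $k$ in the mixture. Each component has conditional cost between $k$ and $n_k(\mu)$. Averaging and using concavity gives $\kappa_0\le n\le n_{\kappa_0}$. ∎

**Lemma S3.** *For $\kappa<L$, put $b(\mu)=(n_\kappa(\mu)-\kappa)/(L-\kappa)$. There is $h\in[0,\kappa]$ such that*
$$1-e^{-h\mu}\le b(\mu)\le h\mu\qquad\text{for all }\mu\in[0,1].$$

**Proof.** Write $\kappa=k+f$ with $k$ an integer and $0\le f<1$. Linear interpolation gives
$$1-b(\mu)=(1-\mu)^k(1-f'\mu),\qquad f'=\frac{f(L-k-1)}{L-\kappa}\in[0,f].$$
With $h=k+f'$, this product lies between $1-h\mu$ and $e^{-h\mu}$. ∎

### S1.2 Proof of Theorem 3.2

We claim that, for every $\mu\in[0,1]$ and every number $n\in[\kappa,L]$,
$$(1-\kappa\mu)\bigl(n_\kappa(\mu)-n\bigr)\le\kappa\mu\bigl(L-n_\kappa(\mu)\bigr).\tag{S1}$$
If $\kappa=L$, both sides vanish. If $\kappa\mu\ge1$, the left side is at most $(\kappa\mu-1)(L-n_\kappa)$, and the claim follows. In the remaining case the left side is largest at $n=\kappa$. There (S1) rearranges to $n_\kappa-\kappa\le\kappa\mu(L-\kappa)$, which follows from Lemma S3.

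Let $\tau$ be the rule induced on a list, and take $n$ and $\kappa_0$ from Lemma S2. By continuity, some $\kappa\le\kappa_0$ has $F_\kappa=F(\tau)$. Then $\mathbb E[\mu(n_\kappa-n)]=0$ and $\kappa\le n(\mu)\le L$. By (S1),
$$C_\kappa-C(\tau)\le\mathbb E[n_\kappa-n]=\mathbb E[(1-\kappa\mu)(n_\kappa-n)]\le\kappa\,U_\kappa .$$
Since $U_\kappa=U(\tau)$ and $\kappa\le\kappa_0\le C(\tau)$, we obtain $C_\kappa\le(1+U(\tau))C(\tau)$. Under (A3), apply the same argument to the average rule. ∎

### S1.3 Proof of Corollary 3.3

In case 1, both policies exhaust every list with $L_i\le K$. On each other list, apply (S1) with $\kappa=K$ and with $n$ the expected cost of $\pi$ on that list given $\mu_i$. Taking expectations and summing gives
$$C(\mathrm{Pilot})-C(\pi)+K\bigl(F(\pi)-F(\mathrm{Pilot})\bigr)\le K\,U(\mathrm{Pilot}).$$

In case 2, $F_\kappa$ is strictly increasing on $[0,L]$. Lemma S2 for the average rule then gives $n\ge\kappa_0\ge\min\{K,L\}$, so the same inequality holds.

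Finally,
$$K\,U(\mathrm{Pilot})=\sum_i(L_i-K)_+\,\mathbb E[K\mu_i(1-\mu_i)^K]\le\sum_i(L_i-K)_+\,\mathbb E[K\mu_i(1-\mu_i)^{K-1}]=\mathbb ES.\qquad∎$$

## S2 Technical details of the lower bound

**Proof of Theorem 3.1.** By passing to the average rule, we may take $N=1$.

*The instance.* Fix a large integer $J$. For $j=1,\dots,J$, put
$$\mu_j=2^{-j}J^{-2},\qquad v_j=g/\mu_j,$$
where $g>0$ is chosen so that $\sum_{j=1}^Jv_j=1/J$. Then $g\le J^{-3}$. Define
$$d=gJ(J-1)\le1/J,\qquad v_*=R-u-d,\qquad v_0=u+d-1/J.$$
For large $J$, both $v_*$ and $v_0$ are positive, and $v_0\to u$ as $J\to\infty$.

Let $\Gamma$ put mass $v_*/L$ at 1 and mass $v_j/(L\mu_j)$ at each $\mu_j$. Put the remaining mass $p_0=1-O(1/L)$ at $\mu_0=v_0/(Lp_0)$. These atoms contribute $v_*$, $v_j$ and $v_0$ infections per list, which sum to $R$. Below, $o(1)$ refers to $L\to\infty$ with $J$ fixed.

*A three-round rule.* Test $J$ contacts. If any is positive, test $H=\lceil\sqrt L\rceil$ more. If any of those is positive, finish the list.

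At $\mu_0$, the expected cost is at most $J+J\mu_0H+JH\mu_0^2L=J+o(1)$. At each other atom $\mu$, the expected fraction of the list tested tends to $1-(1-\mu)^J$, which lies between $J\mu(1-J\mu)$ and $J\mu$. Therefore
$$\lim C\le J+v_*+J\sum_{j=1}^Jv_j<J+R+1,$$
$$\lim F\ge v_*+gJ^2\Bigl(1-\frac1{2J}\Bigr)>v_*+d=R-u.$$
For large $L$, mixing with the rule that tests nobody gives a rule $\pi$ with $U(\pi)=u$ and $C(\pi)\le J+R+1$.

*All two-round rules.* We claim that, for large $L$, every two-round rule $\sigma$ satisfies
$$F(\sigma)\le v_*+\lambda\,C(\sigma),\qquad\lambda=g\Bigl(\frac J{1+v_0}+5\Bigr).\tag{S2}$$
By linearity it suffices to treat a deterministic rule. Let its batch sizes be $K$ and $M(X_1,\dots,X_K)$. If $K>\sqrt L$, then $F(\sigma)\le R\le RC(\sigma)/\sqrt L$, and (S2) holds for large $L$.

Suppose that $K\le\sqrt L$. Let $M_0=M(0,\dots,0)$ and
$$w=\frac1L\sum_{i=1}^KM(e_i)\in[0,K],$$
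where $e_i$ has a single positive, in position $i$. Counting second-round tests only at $\mu_0$ gives, uniformly over these rules,
$$C(\sigma)\ge K+(1-\mu_0)^K(p_0M_0+v_0w)\ge(1-o(1))(K+M_0+v_0w).$$
Hence $K+M_0\le(1+o(1))C(\sigma)$. Since $w\le K$, we also have $w\le(1+o(1))C(\sigma)/(1+v_0)$.

Splitting according to whether the first batch has zero, one or several positives gives
$$\mathbb E[\sigma\mid\mu]\le K+M_0+\mu Lw+L\min\{1,(K\mu)^2\}.$$
The $\mu_j$ form a geometric sequence with ratio $1/2$, so for $K\ge1$,
$$\sum_{j=1}^Jv_j\min\{1,(K\mu_j)^2\}=gK\sum_{j=1}^J\min\Bigl\{\frac1{K\mu_j},K\mu_j\Bigr\}\le4gK.$$
The bound is trivial for $K=0$.

The atom at 1 contributes at most $v_*$ to $F(\sigma)$, and the atom at $\mu_0$ contributes at most $\mu_0C(\sigma)$. The atom at $\mu_j$ contributes $(v_j/L)\,\mathbb E[\sigma\mid\mu_j]$. Thus
$$F(\sigma)-v_*\le\mu_0C(\sigma)+\frac{K+M_0}{JL}+gJw+4gK\le\Bigl(\frac{gJ}{1+v_0}+4g+o(1)\Bigr)C(\sigma),$$
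which proves (S2).

*The ratio.* If $F(\sigma)\ge R-u$, then (S2) gives $C(\sigma)\ge d/\lambda$. So
$$\frac{C(\sigma)}{C(\pi)}\ge\frac{d}{\lambda\, C(\pi)}\ge\frac{J(J-1)}{\bigl(J/(1+v_0)+5\bigr)(J+R+1)}.\tag{S3}$$
The right side tends to $1+u$ as $J\to\infty$. Choose $J$ large, and then $L$ large. ∎

## S3 Technical details for arbitrary lifetimes

**Lemma S4.** *Let $c\ge1$ and $t,D\ge0$ satisfy*
$$(y-t)e^{-y}\le t(c-1)+Dy\qquad\text{for all }y\ge0.\tag{S4}$$
*Then for every rule $\tau$ there is a size $\kappa$ with*
$$C_\kappa\le c\,C(\tau),\qquad F(\tau)-F_\kappa\le t\,U(\tau)+D\,F(\tau).$$

**Proof.** Take $n$ and $\kappa_0$ from Lemma S2. Let $\kappa$ be the largest size with $C_\kappa\le cC(\tau)$. If $\kappa\ge\kappa_0$, then $F_\kappa\ge F(\tau)$ and we are done.

Otherwise $\kappa<L$, so $C_\kappa=cC(\tau)\ge c\,\mathbb En$. Put $a=(n-\kappa)/(L-\kappa)\in[0,1]$, and take $b$ and $h$ from Lemma S3. Since $c\ge1$,
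$$(L-\kappa)\,\mathbb E[b-ca]=C_\kappa-c\,\mathbb En+(c-1)\kappa\ge0.$$
If $h=0$, then $b=0$, so $a=0$ almost surely and $F_\kappa=F(\tau)$.

If $h>0$, put $y=h\mu$. We claim that
$$y(a-b)+t(b-ca)\le ty(1-a)+Dya.$$
Both sides are affine in $a$, so it suffices to check the endpoints.

- At $a=0$, the claim is $(t-y)b\le ty$. This follows from $0\le b\le y$.
- At $a=1$, it is $(y-t)(1-b)\le t(c-1)+Dy$. This is trivial for $y<t$. For $y\ge t$ it follows from $1-b\le e^{-y}$ and (S4).

Take expectations, drop the nonnegative term $t\,\mathbb E[b-ca]$, and multiply by $(L-\kappa)/h$. This gives
$$F(\tau)-F_\kappa\le t\,\mathbb E[\mu(L-n)]+D\,\mathbb E[\mu(n-\kappa)]\le t\,U(\tau)+D\,F(\tau).\qquad∎$$

**Proof of Theorem 3.5.**

*Upper bound.* The condition on $\epsilon$ gives $\epsilon\le x\le1+\epsilon$, so $c\ge1$. Put
$$t=\frac{\epsilon x}{1+\epsilon},\qquad D=\Bigl(1-\frac x{1+\epsilon}\Bigr)e^{-x}\ge0,\qquad G(y)=(y-t)e^{-y}.$$
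Using $x-t=t/\epsilon=x/(1+\epsilon)$, we find
$$x\le t+1,\qquad G'(x)=D,\qquad G(x)-xG'(x)=t(c-1).$$
So the right side of (S4) is the tangent to $G$ at $x$. The function $G$ is concave on $[0,t+1]$ and decreasing afterwards, while the tangent is nondecreasing. Hence (S4) holds.

Apply Lemma S4 to every list and sum. This gives $C(\mathrm{Pilot})\le cC$ and $U(\mathrm{Pilot})-U\le tU+DF$. Either $x=1+\epsilon$, in which case $t=\epsilon$ and $D=0$, or $Fe^{-x}=\epsilon U$. In both cases $tU+DF=\epsilon U$.

*Sharpness.* Write the prescribed ratio $F/U$ as $q/(1-q)$, and put $v=\epsilon(1-q)e^x\le q$. For small $\delta>0$, let $\Gamma$ have atoms at $1$, $\delta$ and $\delta^2$, with masses proportional to
$$q-v,\qquad v/\delta,\qquad(1-q)/\delta^2.$$
These atoms account for shares $q-v$, $v$ and $1-q$ of the $R=L\,\mathbb E\mu$ infections per list. We count all quantities per list.

Let $\pi$ test $\lceil\sqrt L\rceil$ contacts and finish the list if the positive fraction exceeds $(\delta+\delta^2)/2$. As $L\to\infty$, the law of large numbers gives
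$$F(\pi)/R\to q,\qquad C(\pi)/R\to q-v+v/\delta.$$
Mix $\pi$, with probability tending to zero, with testing nobody or everybody, so that $F(\pi)=qR$ exactly. We can then choose $L=L(\delta)$ so that $\delta C(\pi)/R\to v$ as $\delta\to0$. From now on, $o(1)$ refers to this limit.

Suppose that a constant $c'$ works for all these instances, and take pilot sizes that attain it. Let $K$ be the integer pilot size on a randomly chosen list. Let $A$ and $B$ be the expected fractions of that list tested given $\mu=\delta$ and $\mu=\delta^2$, respectively. Counting tests at these two atoms gives
$$c'\ge(1-o(1))\Bigl(A+\frac{e^{-x}}\epsilon\cdot\frac B\delta\Bigr).\tag{S5}$$
In particular, $B=O(\delta)$. The constraint on misses gives $v(1-A)+(1-q)(1-B)\le(1+\epsilon)(1-q)$, so
$$1-A\le e^{-x}(1+B/\epsilon)=e^{-x}+o(1).$$

Let $\gamma=\log(1-\delta)/\log(1-\delta^2)$. Then $\gamma>1$ and $\delta\gamma\to1$. By Jensen's inequality,
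$$1-A=\mathbb E\Bigl[\Bigl(1-\frac KL\Bigr)(1-\delta)^K\Bigr]\ge\mathbb E\Bigl[\Bigl\{\Bigl(1-\frac KL\Bigr)(1-\delta^2)^K\Bigr\}^{\gamma}\Bigr]\ge(1-B)^\gamma=e^{-B/\delta+o(1)}.$$
Hence $A\ge1-e^{-x}-o(1)$ and $B/\delta\ge x-o(1)$. Substituting in (S5) gives $c'\ge1-e^{-x}+xe^{-x}/\epsilon=c$. ∎

## S4 Technical details of containment

**Proof of Theorem 4.1.** Condition on the earlier generations and on the lifetimes in the current one. Lemma S1 then assigns a rule to each current index case. For each possible lifetime $\ell$, mix the rules of all index cases with that lifetime, over all generations, weighting each history by its probability. Lifetimes are independent of the past, so the total weight is $Z\,\mathbb P(L=\ell)$. Normalizing gives a rule $\tau_\ell$.

Let $\bar C,\bar F,\bar U$ be the averages of $C(\tau_\ell),F(\tau_\ell),U(\tau_\ell)$ over the lifetime distribution. The expected numbers of tests, detections and misses over the whole outbreak are $Z\bar C$, $Z\bar F$ and $Z\bar U$. The expected number of infected contacts is $ZR$, where $R=\mathbb E[L\mu]$. Counting index cases gives $Z=N+Z(\bar U+p\bar F)$, so
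$$\rho=\bar U+p\bar F=pR+(1-p)\bar U.$$
Under pilot sampling with fixed sizes $\kappa(\ell)$, the index cases form a Galton–Watson process. Its offspring mean is given by the same formula, with the pilot's values.

*(a)* For constant $L$, Theorem 3.2 gives a size $\kappa$ with $F_\kappa=\bar F$ and
$$C_\kappa\le(1+\bar U)\bar C\le(1+\rho)\bar C.$$
The resulting process has offspring mean $\rho$, and so has $N/(1-\rho)=Z$ index cases in expectation. Its expected total number of tests is $ZC_\kappa\le(1+\rho)Z\bar C$.

For sharpness, let $p=0$ and use the instance of Section S2 with $u=\rho$, taking $J$ large enough that $d\le1-u$. Applying its three-round rule to every case uses $NC(\pi)/(1-u)$ tests in expectation.

A two-round policy with no more expected infections has an average rule that misses $u-s$ infections per case, for some $s\ge0$. By (S2), that rule costs at least $(d+s)/\lambda$. The policy's expected total is therefore at least
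$$\frac{N(d+s)}{\lambda(1-u+s)}\ge\frac{Nd}{\lambda(1-u)}.$$
The ratio of the two totals is at least $d/(\lambda C(\pi))$. By (S3), this exceeds any given number below $1+\rho$ once $J$ is large.

*(b)* The maximum of $(y-\epsilon)e^{-y}$ is $e^{-1-\epsilon}$. So (S4) holds with $t=\epsilon$, $D=0$ and $c=1+e^{-1-\epsilon}/\epsilon$. Apply Lemma S4 to each $\tau_\ell$. The resulting sizes use at most $c\,\bar C$ tests per case, and their reproduction number is at most
$$pR+(1-p)(1+\epsilon)\bar U\le(1+\epsilon)\rho.\qquad∎$$
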